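\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Grids}{\mathbb{G}}

\title{Instance-optimal Grid Refinement for the\\ Combinatorial Integral Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The combinatorial integral approximation rounds a relaxed control to a binary control on a grid. When switching costs are taken into account, the number of grid cells limits the problems that can be solved. Bestehorn, Hansknecht, Kirches, and Manns proved that a greedy non-uniform refinement finds, after finitely many steps, a grid on which a given tolerance $\Delta$ can be met.

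We strengthen finite termination to instance optimality. If cells are split into a fixed number of parts of equal volume, our polynomial-time algorithm meets the tolerance $\Delta$ with no more cells than the smallest grid for the tolerance $\Delta/11$. This holds for every relaxed control, every dimension, and every number of modes. Unless $\mathrm{P}=\mathrm{NP}$, the constant $11$ cannot be replaced by one below $2$. We also determine the optimal number of cells asymptotically, up to a constant factor, by an entropy integral of the relaxed control. The greedy refinement can need exponentially more cells than our algorithm.
\end{abstract}

\section{Introduction}
This article deals with the size of the grids on which relaxed solutions of mixed-integer optimal control problems are rounded. For a bounded domain $\Omega\subset\R^d$ and $M\ge2$ modes of operation, such a problem can be written as
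\begin{equation}\label{eq:p}
\inf_\omega J(\omega)\quad\text{s.t.}\quad \omega\in L^\infty(\Omega,\R^M),\quad \omega(s)\in\{e_1,\ldots,e_M\}\text{ for a.e.\ }s\in\Omega.\tag{P}
\end{equation}
The reduced objective $J$ contains the solution operator of a differential equation and is assumed to be weakly-$^*$ sequentially continuous.

The combinatorial integral approximation \cite{SJK,KMU} first solves the relaxation of \eqref{eq:p} in which the control takes values in the convex hull of the $e_m$. The solution $\alpha$ is then rounded to a feasible point $\omega$ of \eqref{eq:p} that is constant on the cells of a grid $\TT=(T_1,\ldots,T_N)$. The rounding error is measured by
\begin{equation}\label{eq:dist}
d^\TT(\alpha,\omega)\coloneqq\max_{1\le n\le N}\left\|\int_{T_1\cup\dots\cup T_n}\alpha(s)-\omega(s)\dd s\right\|_\infty .
\end{equation}
Sum-up rounding keeps \eqref{eq:dist} below an $M$-dependent multiple of the largest cell volume \cite{SBD,KLM,MK}. Liu and Reis \cite{LR}, extending work of Tijdeman \cite{Tij}, recently showed that the multiple can be taken to be one on every grid. Uniform refinement therefore meets a tolerance $\Delta$ with $O(1/\Delta)$ cells, regardless of $\alpha$ and $M$.

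Fewer cells are desirable for switching cost aware rounding, which minimizes switching costs subject to $d^\TT(\alpha,\omega)\le\Delta$. This is an integer program with $NM$ binary variables, and it is expensive to solve for $d\ge2$ \cite{BHKM1,BHKM2}. For this reason, Bestehorn, Hansknecht, Kirches, and Manns \cite{BHKM} refine non-uniformly. They repeatedly split the cell on which $\alpha$ is farthest from a constant binary value, until a variant of sum-up rounding meets the tolerance. Their main result \cite[Theorem 10]{BHKM} is that this process stops. It does not bound the number of cells, and we know of no later work that compares a computed rounding grid with the smallest possible one.

Such comparisons are known in adaptive tree approximation, notably from the work of Binev and DeVore \cite{BD}. There the error is a sum of nonnegative contributions of the cells. In \eqref{eq:dist}, the contributions of distant cells can accumulate or cancel, and they depend on the rounding, which has to be chosen together with the grid.

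\paragraph{Contribution}
Fix a rule for splitting cells, and let $N^*(\alpha,\Delta)$ be the least number of cells with which any rounding meets the tolerance $\Delta$. We give an algorithm that meets the tolerance for every splitting rule allowed in \cite{BHKM}. If the volumes of the parts of a cell differ by a factor of at most $\kappa$, then its grid $\TT$ satisfies
\[
|\TT|\le N^*\Big(\alpha,\frac{\Delta}{7+4\kappa}\Big)
\]
for all $\alpha$, $\Delta$, $M$, and $d$ (Theorem~\ref{thm:main}). The main observation is that, after the unavoidable splits, any departure from the dominant mode of a large cell is confined to a volume $O(\Delta)$ and costs a known number of additional cells. A minimum cost flow can then decide where to refine.

For splitting into $b$ parts of equal volume, for instance bisection along all axes, the algorithm runs in polynomial time. In this case we also prove the following.
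\begin{itemize}
\item The loss can be moved from the tolerance to the cell count. A variant achieves $|\TT|\le 66(b-1)\varepsilon^{-1}N^*(\alpha,(1-\varepsilon)\Delta)$ for every $\varepsilon\in(0,1)$ (Theorem~\ref{thm:eps}).
\item For fixed non-binary $\alpha$ and $\Delta\to0$, both $|\TT|$ and $N^*(\alpha,\Delta)$ are of the order $\Delta^{-1}\int_\Omega\rho\log(e/\rho)$, where $\rho=1-\max_m\alpha_m$. The constants depend only on $b$ (Theorem~\ref{thm:entropy}).
\item The refinement of \cite{BHKM} has none of these properties. On a linear ramp it needs at least a constant times $\Delta^{-3/2}$ cells. On other inputs it needs $1/(8\Delta)$ cells where our algorithm uses $O(\log(1/\Delta))$ (Proposition~\ref{prp:greedy}).
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves $|\TT|\le N^*(\alpha,\Delta/K)$ for a constant $K<2$ (Theorem~\ref{thm:hard}).
\end{itemize}

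\paragraph{Structure of the Remainder}
Section~\ref{sec:notation} collects notation and two known rounding results. Section~\ref{sec:main} contains the algorithm and the main theorem. Section~\ref{sec:counts} derives explicit cell counts. Section~\ref{sec:lower} contains the lower bounds for the greedy refinement and for polynomial-time algorithms.

\section{Notation and Preparations}\label{sec:notation}
Let $[n]\coloneqq\{1,\ldots,n\}$, let $\lambda$ be the Lebesgue measure, and let $\chi_A$ be the characteristic function of a set $A$. The convex hull of the unit vectors $e_1,\ldots,e_M$ is denoted by $\Sigma$. A \emph{relaxed control} is a measurable function $\Omega\to\Sigma$. It is a \emph{binary control} if its values are unit vectors a.e.

A \emph{rounding grid} $\TT=(T_1,\ldots,T_N)$ is an ordered partition of $\Omega$ into $|\TT|=N$ sets of positive measure. Its \emph{initial segments} are the sets $T_1\cup\dots\cup T_n$ for $0\le n\le N$. Formula \eqref{eq:dist} defines a pseudometric on the relaxed controls.

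\begin{definition}[Definition 5 in \cite{BHKM}]\label{dfn:adm}
A triple $(\alpha,\TT,\Delta)$ is \emph{admissible} if the cell volumes of $\TT$ are integer multiples of a common positive number and some binary control $\omega$ that is constant on each cell of $\TT$ satisfies $d^\TT(\alpha,\omega)\le\Delta$.
\end{definition}

\begin{proposition}[Theorem 1 in \cite{LR}]\label{prp:lr}
Given $x_1,\ldots,x_\ell\in\Sigma$ and $v_1,\ldots,v_\ell>0$, one can compute unit vectors $y_1,\ldots,y_\ell$ in linear time such that
\[
\Big\|\sum_{i\le n}v_i(x_i-y_i)\Big\|_\infty\le\Big(1-\frac1{2M-2}\Big)\max_{i\in[\ell]} v_i\quad\text{for all }n\in[\ell].
\]
\end{proposition}

Consider a linear program in variables $z_{n,m}$ whose constraints prescribe the sums $\sum_m z_{n,m}$ and bound the entries $z_{n,m}$ and the partial sums $\sum_{i\le n}z_{i,m}$. It is a minimum cost flow problem. A source node $n$ sends $z_{n,m}$ to a node $(n,m)$, the arc from $(n,m)$ to $(n+1,m)$ carries the partial sum, and these $M$ paths end in a common sink. Hence it can be solved in strongly polynomial time \cite{Orl}. This network also yields the next lemma. The argument is standard, see \cite[Sections 1 and 2]{LR} and the related matching formulation in \cite{BK}.

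\begin{lemma}\label{lem:flow}
Given $x_1,\ldots,x_\ell\in\Sigma$ and $w_1,\ldots,w_\ell\in\R^M$, one minimum cost flow computation yields unit vectors $y_1,\ldots,y_\ell$ with $\sum_i w_i^Ty_i\le\sum_i w_i^Tx_i$ and $\|\sum_{i\le n}(x_i-y_i)\|_\infty\le1$ for all $n\in[\ell]$.
\end{lemma}
\begin{proof}
Minimize $\sum_i w_i^Tz_i$ over all $z_1,\ldots,z_\ell\in\Sigma$ for which each $\sum_{i\le n}z_{i,m}$ lies between the floor and the ceiling of $\sum_{i\le n}x_{i,m}$. The point $x$ is feasible. All supplies and capacities are integers, so there is an integral optimal flow.
\end{proof}

\section{Instance-optimal Rounding Grid Refinement}\label{sec:main}
We first specify the class of competing grids. Then we state the algorithm and prove the main theorem.

\subsection{Refinement Rules}
Algorithm 1 of \cite{BHKM} leaves open how a selected cell is split, subject to conditions on volumes and shapes. We keep these conditions and fix the choice in advance.

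\begin{definition}\label{dfn:rule}
A \emph{refinement rule} starts from a rounding grid $\TT^0$ whose cell volumes are integer multiples of a common number. It recursively assigns to each cell $T$ a finite ordered partition into measurable \emph{children}, which are again called cells. The volume of each child is $\lambda(T)$ divided by an integer that is at least $2$. Moreover, there is $C>0$ such that each cell $T$ lies in a ball $B$ with $\lambda(T)\ge C\lambda(B)$.

The rule is \emph{$\kappa$-balanced} if $\lambda(T')\le\kappa\lambda(T'')$ for any two children $T',T''$ of the same cell. It is \emph{$b$-regular} if each cell has $b$ children of equal volume.
\end{definition}

To \emph{split} a cell of a grid means to replace it, at its position, by its ordered children. Let $\Grids$ be the set of grids obtained from $\TT^0$ by finitely many splits. All ratios of cell volumes are rational, so these grids satisfy the volume condition in Definition~\ref{dfn:adm}. We set
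\[
N^*(\alpha,\Delta)\coloneqq\min\{|\TT| : \TT\in\Grids,\ (\alpha,\TT,\Delta)\text{ is admissible}\},
\]
which is finite for $\Delta>0$ by Proposition~\ref{prp:lr}.

To compare different grids we use the pseudometric $D\coloneqq\sup_{\TT\in\Grids}d^\TT$. The \emph{residual} of $\alpha$ on a cell $T$ is
\[
r(T)\coloneqq\min_{m\in[M]}\int_T(1-\alpha_m)\dd s\le\lambda(T),
\]
and a minimizing index is a \emph{dominant mode} of $T$. For $M=2$, the residual is the refinement indicator of \cite{BHKM}.

\begin{lemma}\label{lem:basic}
Let $\alpha,\beta$ be relaxed controls and let $\TT\in\Grids$.
\begin{enumerate}
\item If no component of $\alpha-\beta$ changes sign within a cell of $\TT$, then $D(\alpha,\beta)=d^\TT(\alpha,\beta)$.
\item Let $\omega$ be a binary control that is constant on the cells of $\TT$, and let $d^\TT(\alpha,\omega)\le\delta$. Then $D(\alpha,\omega)\le\delta$. For every cell $T$ of the rule and every $m\in[M]$,
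\begin{equation}\label{eq:cell}
\Big|\lambda\big(T\cap\{\omega\ne e_m\}\big)-\int_T(1-\alpha_m)\dd s\Big|\le2\delta .
\end{equation}
In particular, $r(T)\le2\delta$ for every cell $T$ of $\TT$.
\end{enumerate}
\end{lemma}
\begin{proof}
Any two grids in $\Grids$ have a common refinement in $\Grids$. Hence an initial segment $U$ of any grid in $\Grids$ satisfies $U'\subset U\subset U''$ for two consecutive initial segments $U',U''$ of $\TT$. By the sign condition, each component of $\int_U(\alpha-\beta)$ lies between its values for $U'$ and $U''$. This proves the first claim.

The sign condition holds for $\beta=\omega$, so $D(\alpha,\omega)\le\delta$. Every cell $T$ is the difference of two initial segments of a grid in $\Grids$. Thus $|\int_T(\alpha_m-\omega_m)|\le2\delta$, which is \eqref{eq:cell}. For a cell of $\TT$, apply \eqref{eq:cell} with the mode $m$ that $\omega$ takes there.
\end{proof}

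Our grids for different tolerances need not be nested. The approximation property needed for \eqref{eq:p} holds nevertheless.

\begin{corollary}\label{cor:weak}
Let $\omega^k$ be binary controls that are constant on the cells of $\TT^k\in\Grids$, and let $d^{\TT^k}(\alpha,\omega^k)\to0$. Then $\omega^k$ converges weakly-$^*$ to $\alpha$.
\end{corollary}
\begin{proof}
By \eqref{eq:cell}, $\int_T(\alpha-\omega^k)\to0$ for every cell $T$. By Definition~\ref{dfn:rule}, the diameters of the cells of the $\ell$-th generation tend to zero uniformly as $\ell\to\infty$. So the functions $\chi_T$ span a dense subspace of $L^1(\Omega)$. The claim follows because $(\omega^k)_k$ is bounded.
\end{proof}

\subsection{Algorithm Statement and Description}

\begin{algorithm}[Flow-based Grid Refinement]\label{alg:main}
The inputs are a refinement rule, a relaxed control $\alpha$, a tolerance $\Delta>0$, and a parameter $\kappa\ge1$. Set
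\[
\delta\coloneqq\Delta/(7+4\kappa),\qquad u\coloneqq4\delta .
\]
\begin{enumerate}
\item \emph{Unavoidable splits.} Starting from $\TT^0$, split cells with $r(T)>2\delta$ until none is left. Call the result $\GG=(G_1,\ldots,G_N)$. Let $j_n$ be a dominant mode of $G_n$, let $a_n\coloneqq\int_{G_n}\alpha\dd s$, and let $\LL\coloneqq\{n:\lambda(G_n)>u\}$.

\item \emph{Prices.} For $n\in\LL$, consider the refinements of $G_n$ in which the cells of volume at most $\kappa u$ have total volume at least $u$. Choose one with the fewest cells, and denote their number by $c_n+1$. Let $R_n$ be the union of its cells of volume at most $\kappa u$.

\item \emph{Linear program.} Compute a minimizer $q=(q_1,\ldots,q_N)$ of
\begin{equation}\label{eq:lp}
\begin{aligned}
\min_q\ &\Phi(q)\coloneqq\sum_{n\in\LL}c_nt_n(q),\quad\text{where }t_n(q)\coloneqq\frac{\lambda(G_n)-q_{n,j_n}}{u},\\
\text{s.t.}\ &q_n\in\lambda(G_n)\Sigma\ \text{ and }\ \Big\|\sum_{i\le n}(a_i-q_i)\Big\|_\infty\le\delta\quad\text{for }n\in[N],\\
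&t_n(q)\le1\quad\text{for }n\in\LL .
\end{aligned}\tag{LP}
\end{equation}

\item \emph{Selection.} For $n\in\LL$ set $x_n\coloneqq e_{j_n}+(q_n-\lambda(G_n)e_{j_n})/u$. Round $(x_n)_{n\in\LL}$ to $(y_n)_{n\in\LL}$ by Lemma~\ref{lem:flow} with $w_n=c_n\sum_{m\ne j_n}e_m$. Let $\OO\coloneqq\{n\in\LL:y_n\ne e_{j_n}\}$. Obtain $\TT$ from $\GG$ by refining each $G_n$, $n\in\OO$, as in Step 2.

\item \emph{Rounding.} Define $\beta$ on $G_n$ by
\[
\beta\coloneqq\begin{cases}
q_n/\lambda(G_n)&\text{if }n\notin\LL,\\
e_{j_n}&\text{if }n\in\LL\setminus\OO,\\
e_{j_n}+\dfrac{u}{\lambda(R_n)}\chi_{R_n}(y_n-e_{j_n})&\text{if }n\in\OO.
\end{cases}
\]
On the cells of $\TT$ of volume at most $\kappa u$, obtain $\omega$ by applying Proposition~\ref{prp:lr} to the values of $\beta$, with the cell volumes as weights. On all other cells set $\omega\coloneqq\beta$. Return $\TT$ and $\omega$.
\end{enumerate}
\end{algorithm}

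Step 1 is a threshold refinement of the kind that goes back to Birman and Solomyak \cite{BS}. It does not suffice by itself, because the residuals of large cells may add up. In \eqref{eq:lp}, the entry $q_{n,m}$ is the volume of $G_n$ that is given to mode $m$, and volume withheld from the dominant mode of a large cell has to be paid for. Step 4 gathers these corrections in portions of volume $u$, each of which fits into one set $R_n$. Like the sum-up rounding variant in \cite{BHKM}, Step 5 skips large cells on which the control is already binary.

\begin{lemma}\label{lem:welldef}
Algorithm~\ref{alg:main} is well defined and finite. It returns $\TT\in\Grids$ and a binary control $\omega$ that is constant on the cells of $\TT$. Moreover, $a=(a_1,\ldots,a_N)$ is feasible for \eqref{eq:lp}, and
\begin{equation}\label{eq:count}
|\TT|\le N+\Phi(q).
\end{equation}
\end{lemma}
\begin{proof}
A child has at most half the volume of its parent. Thus Step 1 is finite, since $r(T)\le\lambda(T)$, and the refinements required in Step 2 exist. Only finitely many refinements have at most a given number of cells, so a smallest one is found by a finite search.

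The feasible set of \eqref{eq:lp} is compact. It contains $a$ because $t_n(a)=r(G_n)/u\le1/2$. The entries of $x_n$ are $1-t_n(q)$ and $q_{n,m}/u$ for $m\neq j_n$. They are nonnegative and sum to one. So Lemma~\ref{lem:flow} applies and gives
\[
|\TT|-N=\sum_{n\in\OO}c_n=\sum_{n\in\LL}w_n^Ty_n\le\sum_{n\in\LL}w_n^Tx_n=\Phi(q).
\]
Since $\lambda(R_n)\ge u$, the function $\beta$ is a relaxed control. It is constant on the cells of $\TT$ and binary on those of volume greater than $\kappa u$. Hence $\omega$ is binary.
\end{proof}

For a $b$-regular rule and $\kappa=1$, Step 2 is explicit:
\begin{equation}\label{eq:price}
c_n=(b-1)k_n,\qquad k_n\coloneqq\lceil\log_b(\lambda(G_n)/u)\rceil .
\end{equation}
Indeed, $k_n$ nested splits produce $b$ cells of volume at most $u$ whose parent has volume greater than $u$. Fewer splits produce no cell of volume at most $u$.

\subsection{Proof of Instance Optimality of Algorithm~\ref{alg:main}}
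The key step is that the right-hand side of \eqref{eq:count} is a lower bound for the size of every grid that meets the tolerance $\delta$.

\begin{lemma}\label{lem:lower}
Let the rule be $\kappa$-balanced. For any $\delta>0$, Steps 1--3 with $u=4\delta$ yield $N+\Phi(q)\le N^*(\alpha,\delta)$.
\end{lemma}
\begin{proof}
Let $\TT^*\in\Grids$ attain $N^*(\alpha,\delta)$, with a corresponding binary control $\omega^*$. By Lemma~\ref{lem:basic}, no cell with $r(T)>2\delta$ belongs to $\TT^*$. Induction over the splits in Step 1 shows that $\TT^*$ refines $\GG$. Let $N_n$ be the number of its cells in $G_n$.

Set $q_n^*\coloneqq\int_{G_n}\omega^*\dd s$. The initial segments of $\GG$ are initial segments of $\TT^*$, so $q^*$ satisfies the constraints on the partial sums. For $n\in\LL$, \eqref{eq:cell} gives
\begin{equation}\label{eq:minority}
u\,t_n(q^*)=\lambda\big(G_n\cap\{\omega^*\ne e_{j_n}\}\big)\le r(G_n)+2\delta\le u .
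\end{equation}
Hence $q^*$ is feasible for \eqref{eq:lp}.

Let $n\in\LL$ and $t_n(q^*)>0$. Then $\TT^*$ has a cell $Q\subset G_n$ on which $\omega^*\ne e_{j_n}$, and $\lambda(Q)\le u$ by \eqref{eq:minority}. Let $P$ be the smallest cell with $Q\subset P\subset G_n$ and $\lambda(P)>u$. One child of $P$ has volume at most $u$, so all its children have volume at most $\kappa u$. The cells of $\TT^*$ in $P$ lie in these children and have total volume $\lambda(P)>u$. Thus the restriction of $\TT^*$ to $G_n$ is one of the refinements considered in Step 2, and $N_n\ge c_n+1$.

Since $t_n(q^*)\le1$, we obtain $N_n\ge1+c_nt_n(q^*)$ for all $n\in\LL$. Together with $N_n\geq 1$ for $n\notin\LL$, this gives $|\TT^*|\ge N+\Phi(q^*)\ge N+\Phi(q)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\alpha$ be a relaxed control, $\Delta>0$, and $\kappa\ge1$. Let $\TT$ and $\omega$ be the output of Algorithm~\ref{alg:main}.
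\begin{enumerate}
\item For every refinement rule, $d^\TT(\alpha,\omega)\le\Delta$. In particular, $(\alpha,\TT,\Delta)$ is admissible.
\item If the rule is $\kappa$-balanced, then
\[
N^*(\alpha,\Delta)\le|\TT|\le N^*\Big(\alpha,\frac{\Delta}{7+4\kappa}\Big).
\]
\item If the rule is $b$-regular and $\kappa=1$, then $|\TT|\le N^*(\alpha,\Delta/11)$. The algorithm accesses $\alpha$ only through its integrals over at most $2|\TT|$ cells. Its number of arithmetic operations is polynomial in $M$, $|\TT|$, and $\log(2+\lambda(\Omega)/\Delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $E(U)\coloneqq\int_U(\alpha-\beta)\dd s$ and $U_n\coloneqq G_1\cup\dots\cup G_n$. The integral of $\beta$ over $G_n$ is $q_n$ for $n\notin\LL$. For $n\in\LL$ it is
\[
\lambda(G_n)e_{j_n}+u(y_n-e_{j_n})=q_n+u(y_n-x_n).
\]
The constraints of \eqref{eq:lp} and Lemma~\ref{lem:flow} therefore give
\begin{equation}\label{eq:ends}
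\|E(U_n)\|_\infty=\Big\|\sum_{i\le n}(a_i-q_i)+u\sum_{i\le n,\ i\in\LL}(x_i-y_i)\Big\|_\infty\le\delta+u=5\delta .
\end{equation}

Every other initial segment of $\TT$ has the form $U_{n-1}\cup V$ with $n\in\OO$ and $V\subset G_n$. Put $\theta\coloneqq\lambda(V\cap R_n)/\lambda(R_n)\in[0,1]$ and $g\coloneqq\alpha-e_{j_n}$. By the definition of $\beta$, we have $\int_V(\beta-e_{j_n})=\theta\int_{G_n}(\beta-e_{j_n})$. Consequently,
\[
E(U_{n-1}\cup V)=(1-\theta)E(U_{n-1})+\theta E(U_n)+\Big(\int_Vg\dd s-\theta\int_{G_n}g\dd s\Big).
\]
Each component $g_m$ has constant sign, and $\int_{G_n}|g_m|\le r(G_n)\le2\delta$. So in each component the two terms in the last parentheses have the same sign and modulus at most $2\delta$. Their difference has modulus at most $2\delta$. With \eqref{eq:ends} we obtain $d^\TT(\alpha,\beta)\le7\delta$.

The cells of volume greater than $\kappa u$ do not contribute to the integrals of $\beta-\omega$. Proposition~\ref{prp:lr} thus gives $d^\TT(\beta,\omega)\le\kappa u=4\kappa\delta$. The triangle inequality yields $d^\TT(\alpha,\omega)\le(7+4\kappa)\delta=\Delta$, which is the first claim.

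The second claim follows from the first, \eqref{eq:count}, and Lemma~\ref{lem:lower}.

For the third claim, note that only Step 1 accesses $\alpha$. It inspects the nodes of a forest with $N\le|\TT|$ leaves in which every inner node has at least two children. There are at most $2N$ such nodes. The prices are given by \eqref{eq:price}, and the refinements of Step 2 need to be built only for $n\in\OO$. Steps 3 and 4 solve minimum cost flow problems with $O(NM)$ arcs, and Step 5 takes linear time.
\end{proof}

\section{Cell Counts for Regular Refinement Rules}\label{sec:counts}
In this section the rule is $b$-regular and $\kappa=1$. Define
\[
\psi(\rho)\coloneqq\rho\,(3-\log_b\rho),\quad\psi(0)\coloneqq0,\qquad H(\alpha)\coloneqq\int_\Omega\psi\big(1-\max_m\alpha_m(s)\big)\dd s .
\]
The function $\psi$ is continuous and increasing on $[0,1]$, with $\psi(1)=3$. We have $H(\alpha)=0$ if and only if $\alpha$ is binary. For $\Sg\in\Grids$, let $\alpha_\Sg$ be the cellwise average of $\alpha$. Then
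\[
H(\alpha_\Sg)=\sum_{S\in\Sg}\lambda(S)\psi(\rho_S),\qquad\rho_S\coloneqq r(S)/\lambda(S).
\]
The logarithm counts the generations between a cell of residual about $\Delta$ and a cell of volume about $\Delta$. Entropy arises in a similar way in the analysis of sampling trees by Knuth and Yao \cite{KY}.

\subsection{An A Priori Bound}

\begin{lemma}\label{lem:apriori}
Let $\Lambda\coloneqq1+\max\{0,\log_b(\lambda(\Omega)/u)\}$. For every $\Sg\in\Grids$, the output of Algorithm~\ref{alg:main} satisfies
\[
|\TT|\le|\TT^0|+\big(|\Sg|-|\TT^0|\big)\Lambda+\frac{11(b-1)}{2\Delta}H(\alpha_\Sg).
\]
\end{lemma}
\begin{proof}
Give weight $1$ to each cell that is split in Step 1. Give weight $k_nr(G_n)/u$ to $G_n$ for $n\in\LL$, and weight $0$ to all other cells. Let $W$ be the total weight. By Lemma~\ref{lem:welldef} and \eqref{eq:price},
\[
|\TT|\le N+\Phi(a)=|\TT^0|+(b-1)W .
\]
The cells that are not contained in a cell of $\Sg$ are those that are split in forming $\Sg$. There are $(|\Sg|-|\TT^0|)/(b-1)$ of them, and each has weight at most $\Lambda$. As $\delta=\Delta/11$, it remains to bound the weight of the cells contained in a given $S\in\Sg$ by $\lambda(S)\psi(\rho_S)/(2\delta)$.

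Testing with a dominant mode of $S$ shows that the residuals of pairwise disjoint cells in $S$ sum to at most $r(S)$. In particular, we may assume $r(S)>0$. Put $R\coloneqq r(S)/(2\delta)$ and $v_k\coloneqq b^{-k}\lambda(S)$ for $k\ge0$. We distribute the weight over the levels $k$. Level $k$ receives $1$ from every cell in $S$ of volume $v_k$ that is split in Step 1. It receives $r(G_n)/u$ from every $G_n\subset S$ with $\lambda(G_n)\ge v_k>u$. For $n\in\LL$, the last condition holds for exactly $k_n$ levels, so all weight is distributed.

The cells that contribute to level $k$ are pairwise disjoint, because no cell inside a $G_n$ is split in Step 1. Each such cell $T$ has volume at least $v_k$ and contributes at most $\min\{1,r(T)/(2\delta)\}$. Hence level $k$ receives at most $\min\{b^k,R\}$. It receives nothing unless $v_k>2\delta$, that is, unless $b^k<R/\rho_S$.

The levels with $b^k\le R$ receive at most $2R$ in total. At most $1-\log_b\rho_S$ levels satisfy $R<b^k<R/\rho_S$. The sum is therefore at most $R(3-\log_b\rho_S)=\lambda(S)\psi(\rho_S)/(2\delta)$.
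\end{proof}

\subsection{Comparison at Nearly the Same Tolerance}
The solution of \eqref{eq:lp} describes a relaxed control near $\alpha$ whose cellwise average has small entropy. Rounding this control accurately replaces the factor $11$ by any factor above one.

\begin{theorem}\label{thm:eps}
Let $\alpha$ be a relaxed control, $\Delta>0$, and $\varepsilon\in(0,1)$. One execution of Steps 1--3, followed by one execution of Algorithm~\ref{alg:main}, yields $\TT\in\Grids$ such that $(\alpha,\TT,\Delta)$ is admissible and
\[
|\TT|\le\frac{66(b-1)}{\varepsilon}\,N^*\big(\alpha,(1-\varepsilon)\Delta\big).
\]
\end{theorem}
\begin{proof}
Execute Steps 1--3 with $\delta\coloneqq(1-\varepsilon)\Delta$ and $u\coloneqq4\delta$. All symbols from these steps refer to this execution. Lemma~\ref{lem:lower} gives $N+\Phi(q)\le N^*\coloneqq N^*(\alpha,\delta)$.

We define a relaxed control $\tilde\alpha$ on each $G_n$. Let $I\coloneqq\{m:q_{n,m}<a_{n,m}\}$. If $I$ is empty, then $q_n=a_n$ and we set $\tilde\alpha\coloneqq\alpha$ on $G_n$. Otherwise, let $f\coloneqq\sum_{m\in I}(1-q_{n,m}/a_{n,m})\alpha_m$. Then $F\coloneqq\int_{G_n}f=\sum_{m\notin I}(q_{n,m}-a_{n,m})$ is positive, and we set
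\[
\tilde\alpha_m\coloneqq\frac{q_{n,m}}{a_{n,m}}\alpha_m\ \text{ for }m\in I,\qquad
\tilde\alpha_m\coloneqq\alpha_m+\frac{q_{n,m}-a_{n,m}}{F}f\ \text{ for }m\notin I .
\]
These functions are nonnegative and sum to one. Moreover, $\int_{G_n}\tilde\alpha=q_n$, and no component of $\alpha-\tilde\alpha$ changes sign in $G_n$. Lemma~\ref{lem:basic} gives $D(\alpha,\tilde\alpha)=d^\GG(\alpha,\tilde\alpha)\le\delta$. On each $G_n$, the control $\tilde\alpha$ is a linear function of $\alpha$, so its cell integrals are available.

Now execute Algorithm~\ref{alg:main} for $\tilde\alpha$ with tolerance $\varepsilon\Delta$ and initial grid $\GG$. Its output satisfies $d^\TT(\alpha,\omega)\le D(\alpha,\tilde\alpha)+\varepsilon\Delta\le\Delta$. Lemma~\ref{lem:apriori} with $\Sg=\GG$ gives
\[
|\TT|\le N+\frac{11(b-1)}{2\varepsilon\Delta}H(\tilde\alpha_\GG).
\]
A cell $G_n$ with $n\notin\LL$ contributes at most $3u$ to $H(\tilde\alpha_\GG)$. For $n\in\LL$ and $t\coloneqq t_n(q)$, the residual of $\tilde\alpha$ on $G_n$ is at most $tu$. So $G_n$ contributes at most
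\[
\lambda(G_n)\,\psi\Big(\frac{tu}{\lambda(G_n)}\Big)=u\psi(t)+ut\log_b\frac{\lambda(G_n)}u\le3u+utk_n .
\]
Hence $(b-1)H(\tilde\alpha_\GG)\le3(b-1)uN+u\Phi(q)\le12(b-1)(1-\varepsilon)\Delta N^*$. It follows that $|\TT|\le N^*+66(b-1)(\varepsilon^{-1}-1)N^*$, which implies the claim.
\end{proof}

\subsection{Asymptotics}

\begin{theorem}\label{thm:entropy}
Let $\alpha$ be a relaxed control, and let $\TT_\Delta$ be the grid returned by Algorithm~\ref{alg:main} for the tolerance $\Delta$. Then
\[
\frac{H(\alpha)}{40}\le\liminf_{\Delta\to0}\Delta N^*(\alpha,\Delta)\le\limsup_{\Delta\to0}\Delta|\TT_\Delta|\le\frac{11(b-1)}2H(\alpha).
\]
In particular, $|\TT_\Delta|=o(1/\Delta)$ if $\alpha$ is binary. Otherwise,
\[
\limsup_{\Delta\to0}\frac{|\TT_\Delta|}{N^*(\alpha,\Delta)}\le220(b-1).
\]
\end{theorem}
\begin{proof}
Let $\Sg$ be the grid of all cells of the $\ell$-th generation, and put $\eta\coloneqq\int_\Omega\|\alpha-\alpha_\Sg\|_\infty\dd s$. As $\ell\to\infty$, the cell diameters tend to zero uniformly. Thus $\eta\to0$, and $H(\alpha_\Sg)\to H(\alpha)$ because $\psi$ is uniformly continuous. In Lemma~\ref{lem:apriori} we have $\Delta\Lambda\to0$ as $\Delta\to0$. Letting first $\Delta\to0$ and then $\ell\to\infty$ proves the last inequality. The middle one follows from admissibility.

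For the first inequality, fix $\ell$ and $\tau\in(0,1)$. Consider the cells $S\in\Sg$ with $\rho_S>\tau$, and let $\Delta$ be so small that $r(S)>4\Delta$ for all of them. Let $\TT^*$ and $\omega^*$ attain $N^*(\alpha,\Delta)$. Partition each such $S$ into its descendants of the volume $v_S$ determined by $4\Delta<\rho_Sv_S\le4b\Delta$. There are at least $\lambda(S)\rho_S/(4b\Delta)$ of them. Call such a descendant $T$ \emph{good} if $\int_T\|\alpha-\alpha_\Sg\|_\infty\le\Delta$. Over all $S$, at most $\eta/\Delta$ descendants are not good.

Let $T\subset S$ be good. Then $r(T)\ge\rho_Sv_S-\Delta>2\Delta$, so $\omega^*$ is not constant on $T$ by \eqref{eq:cell}. Hence $\TT^*$ has a cell $Q\subsetneq T$ on which $\omega^*=e_m$, where $m$ differs from a fixed dominant mode of $S$. The average of $\alpha_m$ over $S$ is at most $1/2$. By goodness and \eqref{eq:cell},
\[
\lambda(Q)/2\le\int_Q(1-\alpha_m)\dd s+\Delta\le3\Delta .
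\]
Thus $\lambda(T)/\lambda(Q)>2/(3\rho_S)>1/(b\rho_S)$. The number $k$ of generations from $T$ to $Q$ therefore satisfies
\[
k\ge\max\{1,-\log_b\rho_S-1\}\ge(3-\log_b\rho_S)/5,
\]
and $\TT^*$ has at least $(b-1)k$ cells in $T$.

The cells of $\Sg$ with $\rho_S\le\tau$ contribute at most $\lambda(\Omega)\psi(\tau)$ to $H(\alpha_\Sg)$. Summing over all good $T$ thus gives
\[
\Delta N^*(\alpha,\Delta)\ge\frac{b-1}{20b}\big(H(\alpha_\Sg)-\lambda(\Omega)\psi(\tau)\big)-\frac{b-1}5(3-\log_b\tau)\,\eta .
\]
Let $\Delta\to0$, then $\ell\to\infty$, then $\tau\to0$, and use $(b-1)/b\ge1/2$.
\end{proof}

\section{Lower Bounds for Refinement Algorithms}\label{sec:lower}
In this section $\Omega=(0,1)$, $\TT^0=(\Omega)$, and cells are bisected and ordered from left to right.

\subsection{Greedy Refinement}
Let $M=2$ and $\alpha=(1-h,h)$ with $0\le h\le1/2$. The indicator of a cell $T$ in Algorithm 1 of \cite{BHKM} is then $\int_Th$. That algorithm splits a cell with the largest indicator until its rounding algorithm meets the tolerance. The next result holds for every way of breaking ties and for every rounding algorithm with cellwise constant output.

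\begin{proposition}\label{prp:greedy}
Let $N_{\mathrm{gr}}$ be the number of cells returned by Algorithm 1 of \cite{BHKM}, and let $\TT$ be returned by our Algorithm~\ref{alg:main} with $\kappa=1$.
\begin{enumerate}
\item Let $h(s)=s^p/2$ with $p\ge1$. There is $C_p>0$ such that $N_{\mathrm{gr}}\ge C_p\Delta^{-2+1/(p+1)}$ for all small $\Delta$, whereas $|\TT|=O(1/\Delta)$.
\item Let $\Delta<1/4$ and $h\equiv2\Delta$. Then $N_{\mathrm{gr}}\ge1/(8\Delta)$, whereas $|\TT|\le23+11\log_2(1/\Delta)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The bounds on $|\TT|$ follow from Lemma~\ref{lem:apriori} with $\Sg=\TT^0$.

For the lower bounds we may assume $\int_0^1h>\Delta$ and $\Delta<1/4$. The final binary control then equals $e_2$ on some cell. Let $Q$ be the first such cell and $s_0$ its left endpoint, so that $\int_0^{s_0}h\le\Delta$. By \eqref{eq:cell}, $\lambda(Q)/2\le\int_Q(1-h)\le2\Delta$. Thus $Q$ has a parent $P$ with $\lambda(P)\le8\Delta$.

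When $P$ was split, it had the largest indicator, and the indicators of the cells of any grid sum to $\int_0^1h$. Hence
\[
N_{\mathrm{gr}}\ge\int_0^1h\dd s\Big/\int_Ph\dd s .
\]
In the second case, this quotient is $1/\lambda(P)\ge1/(8\Delta)$. In the first case, $s_0^{p+1}\le2(p+1)\Delta$, and so $\int_Ph\le4\Delta(s_0+8\Delta)^p=O(\Delta^{2-1/(p+1)})$.
\end{proof}

\subsection{Polynomial-time Refinement}
Here an instance consists of $M$, a relaxed control given by its values on a uniform dyadic grid, and a rational tolerance that is at least the mesh size. Algorithm~\ref{alg:main} runs in time polynomial in the size of such an instance.

We use the following result of Alimonti and Kann \cite{AK}. Unless $\mathrm P=\mathrm{NP}$, there is $\gamma_0>0$ such that no polynomial-time algorithm finds a vertex cover of size at most $1+\gamma_0$ times the minimum in all graphs of maximum degree three.

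\begin{theorem}\label{thm:hard}
Assume $\mathrm P\ne\mathrm{NP}$. There is $\gamma>0$ with the following property. For no $K\in[1,2)$ does a polynomial-time algorithm return, for every instance, a grid $\TT\in\Grids$ and a cellwise constant binary control $\omega$ with
\[
d^\TT(\alpha,\omega)\le\Delta\quad\text{and}\quad|\TT|\le(1+\gamma)N^*(\alpha,\Delta/K).
\]
\end{theorem}
\begin{proof}
Put $\gamma\coloneqq\gamma_0/10$ and fix an integer $L\ge3$ with $64(1+\gamma)/(L-1)\le\gamma_0/2$. Suppose that such an algorithm exists. After increasing $K$ slightly, we may assume that $K$ is rational.

Take a graph with edge set $\mathcal E$, degrees $g_v\in\{1,2,3\}$, and minimum vertex cover size $\nu$. Then $|\mathcal E|\le3\nu$ and $\sigma\coloneqq\sum_v(g_v-1)\le\frac43|\mathcal E|\le4\nu$.

\textbf{Construction.} We divide $\Omega$ into $B$ equal \emph{blocks}, and each block into $2^L$ \emph{slots} of length $\delta\coloneqq2^{-L}/B$. We set $\Delta\coloneqq K\delta$. On a block of type $[j;m_1,\ldots,m_k]$, the control $\alpha$ equals $e_{m_i}$ on the $i$-th slot for $i\le k$, and it equals $e_j$ on the remaining slots. We call $j$ the \emph{main mode} of the block.

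There is one mode for each vertex and one for each edge. Every occurrence of $*$ below stands for a new auxiliary mode. We add $4B$ spare modes that $\alpha$ does not use. The blocks are arranged as follows.
\begin{enumerate}
\item First come a block $[*;v]$ for each vertex $v$ and a block $[f;*]$ for each edge $f$.
\item Then, for each edge $f=\{v,w\}$ in turn, comes the \emph{group} of $f$,
\[
[*;f],\ [*;f],\ [v;*,*],\ [w;*,*],\ [*;f],\ [*;f].
\]
It is followed by a further block $[v;*,*]$ unless $f$ is the last edge at $v$, and likewise for $w$.
\item These $9|\mathcal E|$ blocks are padded with blocks $[*]$ up to the next power of two. Thus $B\le18|\mathcal E|\le54\nu$.
\end{enumerate}
The instance has polynomial size. A vertex $v$ is the main mode of $2g_v-1$ blocks, which we call $v$-blocks and number from left to right. The odd-numbered ones lie in the groups of the edges at $v$.

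\textbf{From a cover to a grid.} Let $C$ be a minimum vertex cover. We let $\omega$ take the main mode of each block, except on the first few slots of certain $v$-blocks. For $v\in C$, we overwrite two slots of the first $v$-block and four slots of each later odd-numbered one. For $v\notin C$, we overwrite four slots of each even-numbered $v$-block.

For each edge $f$ we choose an endpoint $v\in C$ and put the mode $f$ on the first two slots of the $v$-block in the group of $f$. Each remaining overwritten slot receives its own spare mode.

Let $E_m(t)\coloneqq\int_0^t(\alpha_m-\omega_m)$. For an auxiliary or spare mode, $\alpha_m$ and $\omega_m$ differ on at most one slot, so $|E_m|\le\delta$.

For an edge $f$, the block $[f;*]$ takes $E_f$ to $-\delta$. In the group of $f$, it moves to $\delta$, back to $-\delta$, and to $\delta$ again, each time monotonically. It is constant elsewhere.

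For a vertex $v$, the block $[*;v]$ takes $E_v$ to $\delta$. A $v$-block with $k\in\{0,2,4\}$ overwritten slots changes $E_v$ monotonically by $(k-2)\delta$. The successive values of $k$ form an initial part of $(2,0,4,0,4)$ or of $(0,4,0,4,0)$. So $|E_v|\le\delta$.

We have modified $\sigma+\nu$ blocks. In each of them, $L+1$ splits isolate the first four slots. Therefore
\begin{equation}\label{eq:complete}
N^*(\alpha,\delta)\le B+(L+1)(\sigma+\nu)\le(L-1)(\sigma+\nu)+64\nu .
\end{equation}

\textbf{From a grid to a cover.} Let $\TT$ and $\omega$ be the output of the supposed algorithm. Call a block \emph{active} if $\omega$ does not take the main mode on the whole block. By \eqref{eq:cell}, the part of a block where $\omega$ differs from the main mode has length at most $2\delta+2\Delta<6\delta$. So an active block contains a cell of $\TT$ of length at most $4\delta$, and hence at least $L-1$ cells of $\TT$.

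By Lemma~\ref{lem:basic}, every union $U$ of consecutive blocks satisfies
\[
\Big\|\int_U(\alpha-\omega)\dd s\Big\|_\infty\le2\Delta<4\delta .
\]
This has two consequences. First, the group of each edge $f$ contains an active block. Otherwise the integral of $\alpha_f-\omega_f$ over the group would be $4\delta$. Second, of any two successive $v$-blocks at least one is active. Otherwise the integral of $\omega_v-\alpha_v$ from the start of the first to the end of the second would be at least $4\delta$, as $\alpha_v$ vanishes between them.

Thus at least $g_v-1$ of the $v$-blocks are active. If an odd-numbered one is active, then at least $g_v$ are, because the others form $g_v-1$ disjoint successive pairs.

Let $C'$ consist of all vertices $v$ with an active odd-numbered $v$-block, together with one endpoint of each edge $f$ that has an active block $[*;f]$. Then $C'$ is a vertex cover, it can be computed in polynomial time, and at least $\sigma+|C'|$ blocks are active. With \eqref{eq:complete} we obtain
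\[
(L-1)(\sigma+|C'|)\le|\TT|\le(1+\gamma)\big((L-1)(\sigma+\nu)+64\nu\big).
\]
Since $\sigma\le4\nu$, this gives
\[
|C'|\le\Big(1+5\gamma+\frac{64(1+\gamma)}{L-1}\Big)\nu\le(1+\gamma_0)\nu ,
\]
which contradicts \cite{AK}.
\end{proof}

\section{Conclusion}
For regular refinement rules, a threshold refinement and two minimum cost flows produce an admissible rounding grid that is no larger than the best grid for one eleventh of the tolerance. The resulting binary controls retain the weak-$^*$ convergence on which the combinatorial integral approximation relies. For every fixed non-binary control, the grid is asymptotically optimal up to a constant factor at the same tolerance.

Unless $\mathrm P=\mathrm{NP}$, the best factor in the tolerance that can be reached in polynomial time lies between $2$ and $11$. We have not determined it. Our comparisons refer to a fixed refinement rule, including its ordering of the cells. They concern the number of variables in switching cost aware rounding and make no claim about its optimal value. We have not carried out computational experiments.

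\end{document}
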